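# A short convergence proof for the method of forward projections

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bauschke and Noll proved that forward Bregman projections onto finitely many closed convex sets in Euclidean space converge to a common point, provided that each set is used infinitely often and the intersection meets the interior of the domain of the underlying Legendre function. This function is assumed to be twice continuously differentiable, with a jointly convex Bregman distance that is strictly convex and coercive in its second argument.

We give a short, self-contained proof under the same assumptions. By testing the projection slightly *beyond* a feasible point, we show that forward projections satisfy the Pythagorean inequality of classical Bregman projections, up to a positive factor in the last term. The "Bregman distance of the Bregman distance", on which the original proof rests, is then no longer needed.

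**2020 Mathematics Subject Classification.** Primary 90C25; Secondary 52A41, 65K05.

**Key words.** Bregman distance, convex feasibility problem, Fejér monotonicity, forward projection, joint convexity, Legendre function.

## 1 Introduction

In the *convex feasibility problem*, one looks for a common point of closed convex sets $C_1,\dots,C_N$ in $\mathbb R^J$. Bregman [6] showed that it can be solved by successive projections with respect to the distance

$$D_f(x,y)=f(x)-f(y)-\langle f'(y),x-y\rangle$$

induced by a suitable convex function $f$. His *backward* projection $\tilde y$ of a point $x$ onto a set $S$ minimizes $D_f(\cdot,x)$ over $S$. It satisfies the Pythagorean inequality

$$D_f(c,x)\ge D_f(c,\tilde y)+D_f(\tilde y,x),\qquad c\in S. \tag{1}$$

Bauschke and Borwein [1] used this inequality to treat the *random* method, in which the sets are visited in any order, each infinitely often.

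Bauschke and Noll [5] introduced the *forward* projection $y$, which minimizes $D_f(x,\cdot)$ over $S$. Their main result [5, Theorem 4.1] is that the random method converges for these projections as well, provided that $f$ satisfies **A1**–**A5** below and $\bigcap_i C_i$ meets $\operatorname{int}\operatorname{dom} f$. In place of (1), they use

$$D_f(c,x)\ge D_f(c,y)+D_{D_f}\big((c,c),(x,y)\big). \tag{2}$$

The last term is the Bregman distance induced by $D_f$ itself. Their proof computes it, establishes its continuity, and shows that it vanishes only when $x=y$ [5, Lemmas 2.9 and 2.10]. An argument with nested subsequences and a convergence criterion for Fejér monotone sequences [5, Lemma 2.20] then complete the proof. Bauschke and Combettes [2] later placed the theorem in a general framework of Bregman retractions, and forward proximity operators were studied in [4]. To our knowledge, these developments also rely on $D_{D_f}$.

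*Our goal is a direct proof of the theorem of Bauschke and Noll, based on the observation that (1) survives for forward projections with a positive factor in front of its last term.*

The reason is simple. The difference $D_f(\cdot,x)-D_f(\cdot,y)$ is affine, and its value at $y$ is $D_f(y,x)$. Joint convexity makes it nonnegative along the ray from $y$ through $c$ for as long as this ray stays in $\operatorname{int}\operatorname{dom} f$, *whether or not it stays in $S$*. Interpolating between $y$ and a point beyond $c$ gives the inequality. Convergence then follows by one induction.

Section 2 contains the assumptions and a compactness lemma. The inequality is proved in Section 3, and the theorem in Section 4. We use no result from the works cited; the origins of the ideas are discussed in Remarks 3.3 and 4.2.

## 2 Assumptions and compactness

### The standing assumptions

Let $f:\mathbb R^J\to\,]-\infty,+\infty]$, and abbreviate

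$$\boxed{U:=\operatorname{int}\operatorname{dom} f\quad\text{and}\quad D:=D_f.}$$

Throughout, we impose the hypotheses of [5]:

**A1** $f$ is convex and of Legendre type;

**A2** $f$ is twice continuously differentiable on $U$;

**A3** $D$ is convex on $U\times U$;

**A4** for each $x\in U$, the function $D(x,\cdot)$ is strictly convex on $U$;

**A5** for each $x\in U$, we have $D(x,y)\to+\infty$ as $\|y\|\to+\infty$.

Recall from [11, Section 26] that **A1** requires $f$ to be differentiable and strictly convex on $U\neq\emptyset$, with $\|f'(u_k)\|\to+\infty$ whenever a sequence $(u_k)$ in $U$ tends to a boundary point of $U$. In particular, $D(u,u)=0$ and $D(u,v)>0$ for distinct $u,v\in U$. By **A2**, $D$ is continuously differentiable on $U\times U$.

### Sublevel sets

The following lemma is known [1, Theorems 3.7 and 3.8]; we include a proof.

**Lemma 2.1.** Suppose $c\in U$ and $\alpha\in\mathbb R$. Then $K:=\{y\in U: D(c,y)\le\alpha\}$ is compact.

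*Proof.* By **A5**, $K$ is bounded. Take a closed ball in $U$ with center $c$ and radius $\rho>0$, and let $M$ be the maximum of $f$ on it. If $y\in K$ and $\|u\|\le\rho$, then

$$0\le D(c+u,y)=D(c,y)+f(c+u)-f(c)-\langle f'(y),u\rangle .$$

Hence $\rho\|f'(y)\|\le\alpha+M-f(c)$ for all $y\in K$. By **A1**, the closure of $K$ therefore lies in $U$. Since $D(c,\cdot)$ is continuous on $U$, the set $K$ is closed. $\square$

## 3 Forward projections

In this section, $S$ is a closed convex set with $S\cap U\ne\emptyset$, and $x\in U$.

**Definition 3.1 (Forward projection).** [5] The *forward projection* $\overrightarrow P_S(x)$ is the minimizer of $D(x,\cdot)$ over $S\cap U$.

A minimizer exists because the sublevel sets of the continuous function $D(x,\cdot)$ on $S\cap U$ are compact, by Lemma 2.1. It is unique by **A4**.

**Lemma 3.2 (Pythagorean inequality with a factor).** Let $y=\overrightarrow P_S(x)$ and $c\in S\cap U$. Suppose $\varepsilon\ge0$ is such that $z:=c+\varepsilon(c-y)$ belongs to $U$. Then

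$$D(c,x)\ \ge\ D(c,y)+\frac{\varepsilon}{1+\varepsilon}\,D(y,x). \tag{3}$$

In particular, the choice $\varepsilon=0$ gives $D(c,x)\ge D(c,y)$.

*Proof.* Expanding the definition of $D$, we find that

$$g(w):=D(w,x)-D(w,y)=-D(x,y)-\langle f'(x)-f'(y),w-x\rangle$$

is an affine function of $w\in U$. The gradient of $D$ at $(x,y)$ has the form $\big(f'(x)-f'(y),\,v\big)$. As $y$ minimizes $D(x,\cdot)$ over the convex set $S\cap U$, we have $\langle v,c-y\rangle\ge0$. By **A3**, $D$ lies above its tangent plane at $(x,y)$, so

$$\begin{aligned}
0=D(z,z)&\ge D(x,y)+\langle f'(x)-f'(y),z-x\rangle+\langle v,z-y\rangle\\
&=-g(z)+(1+\varepsilon)\langle v,c-y\rangle .
\end{aligned}$$

Thus $g(z)\ge0$. Since $(1+\varepsilon)c=z+\varepsilon y$ and $g$ is affine,

$$(1+\varepsilon)g(c)=g(z)+\varepsilon g(y)\ge\varepsilon g(y)=\varepsilon D(y,x).$$

This is (3). $\square$

**Remark 3.3.** The case $\varepsilon=0$ is contained in [5, Corollary 3.7], and the use of the tangent plane of $D$ is taken from there. For the entropy, this case is an instance of the four-point property of Csiszár and Tusnády [8]. What we add is the extrapolated test point $z$ and the resulting inequality (3), which we have not found in the literature.

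Perturbing the test point is also the idea behind Raik's theorem on sequences that are Fejér monotone with respect to a set with nonempty interior [10] (see [3, Proposition 5.10]). Here, however, $S$ may have empty interior, and only the openness of $U$ is used.

## 4 Main result

Let $C_1,\dots,C_N$ be closed convex subsets of $\mathbb R^J$ with

$$\boxed{C\cap U\neq\emptyset,\quad\text{where } C:=C_1\cap\dots\cap C_N.}$$

Let $r:\mathbb N\to\{1,\dots,N\}$ take each value infinitely often, and consider the iteration

$$\boxed{y_0\in U,\qquad y_{n+1}:=\overrightarrow P_{C_{r(n+1)}}(y_n)\quad(n\ge0).}$$

**Theorem 4.1 (Bauschke–Noll).** Under **A1**–**A5** and the assumptions just made, the sequence $(y_n)$ converges to a point of $C\cap U$, for every choice of $y_0\in U$.

*Proof.* Fix $c\in C\cap U$. By Lemma 3.2, the sequence $\big(D(c,y_n)\big)$ is nonincreasing. Hence $(y_n)$ lies in the set $K:=\{y\in U:D(c,y)\le D(c,y_0)\}$, which is compact by Lemma 2.1.

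`Claim 1`: $D(y_{n+1},y_n)\to0$.

As $K$ is bounded and $U$ is open, there is $\varepsilon>0$ such that $c+\varepsilon(c-y)\in U$ for all $y\in K$. Summing (3) along the iteration yields

$$\frac{\varepsilon}{1+\varepsilon}\sum_{n\ge0}D(y_{n+1},y_n)\le D(c,y_0),$$

which proves the claim.

Now let $\bar y\in K$ be a cluster point of $(y_n)$. Take any $\delta>0$ so small that

$$\operatorname{dist}(\bar y,C_i)<2\delta\quad\Longrightarrow\quad\bar y\in C_i\qquad(i=1,\dots,N). \tag{4}$$

This is possible because the sets are closed and finite in number.

`Claim 2`: For all large $n$, we have $\|y_n-\bar y\|<\delta$ and $\bar y\in C_{r(n+1)}$.

The function $D$ is continuous and positive on the compact set $\{(u,v)\in K\times K:\|u-v\|\ge\delta\}$. So there is $\eta>0$ such that

$$D(u,v)<\eta\quad\Longrightarrow\quad\|u-v\|<\delta\qquad(u,v\in K). \tag{5}$$

By `Claim 1`, and because $\bar y$ is a cluster point, we can choose $m$ such that $D(\bar y,y_m)<\eta$ and $D(y_{n+1},y_n)<\eta$ for all $n\ge m$.

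Suppose $n\ge m$ and $D(\bar y,y_n)<\eta$. By (5), both $\bar y$ and $y_{n+1}$ are at distance less than $\delta$ from $y_n$. Since $y_{n+1}\in C_{r(n+1)}$, (4) gives $\bar y\in C_{r(n+1)}$. Lemma 3.2 therefore applies with $\bar y$ in place of $c$, and

$$D(\bar y,y_{n+1})\le D(\bar y,y_n)<\eta .$$

By induction, the claim holds for every $n\ge m$.

`Conclusion`: Since $\delta$ may be arbitrarily small, $y_n\to\bar y$. Since $r$ takes each value infinitely often, $\bar y\in C$. Finally, $\bar y\in K\subseteq U$. $\square$

**Remark 4.2.**

(i) Combining Fejér monotonicity with compactness is the usual approach to random methods; see [1, 5] and, for paracontractions, [7, 9]. `Claim 2` recasts the familiar argument about the first set that misses a cluster point. Once the steps are known to tend to zero, that argument becomes an induction, which yields convergence and feasibility together.

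(ii) The factor in (3) cannot be improved in general. Let $f$ be the entropy on $\mathbb R^2$, so that $U=\,]0,+\infty[^2$ and $D(x,y)=\sum_j\big(x_j\ln(x_j/y_j)-x_j+y_j\big)$. Let $S=\mathbb R_+a$ with $a\in U$. Minimizing $t\mapsto D(x,ta)$ gives

$$y=\overrightarrow P_S(x)=\frac{x_1+x_2}{a_1+a_2}\,a .$$

For $c=\lambda y$ with $0<\lambda<1$, the equality $y_1+y_2=x_1+x_2$ implies $D(c,x)-D(c,y)=\lambda D(y,x)$. On the other hand, $c+\varepsilon(c-y)\in U$ exactly when $\varepsilon/(1+\varepsilon)<\lambda$.

(iii) The proof needs room to move beyond $c$ inside $U$, and this reflects a real obstruction. In the setting of (ii), take $C_1=\mathbb R_+(1,2)$ and $C_2=\mathbb R_+(2,1)$. Both sets meet $U$, and $C=\{0\}\subseteq\operatorname{dom} f$. Yet the cyclic method started at $(2,1)$ alternates between $(1,2)$ and $(2,1)$. Hence the hypothesis $C\cap U\ne\emptyset$ cannot simply be relaxed to $C\cap\operatorname{dom} f\neq\emptyset$; compare [5, Remark 4.2(ii)]. We claim no priority for this elementary example.
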